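# Polynomial-Size Normalizing Flows Match Diffusion Models via Frozen SDE Inference

Claude

*Autonomous unpublished manuscript*

We show that every diffusion model can be compiled into a normalizing flow whose exact log-likelihood matches the model's evidence lower bound (ELBO). The flow has four affine coupling layers and no extra dimensions. Its size is linear in the cost of running the sampler, plus a polynomial. Its condition number is polynomial and does not depend on the score network. The compiler is randomized, uses no data, and assumes neither smoothness nor accuracy of the network. It freezes the sampler's noise and makes each inference step reversible, using the low-order digits of the input as storage. As a consequence, for bounded data with Gaussian smoothing, score estimates with $L^2$ error $\epsilon$ yield an explicit normalized density with expected KL error at most $\epsilon^2/2+\delta$, at cost polynomial in $1/\delta$. If pseudorandom generators exist, the ELBO cannot be replaced by the sampler's true likelihood.

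## 1 Introduction

Normalizing flows [Dinh et al., 2017] and diffusion models [Ho et al., 2020] have complementary strengths. A flow is an invertible map, so it evaluates the density of its own samples exactly. A diffusion model offers only a lower bound on its log-density. In return, it may use an arbitrary network, and the $L^2$ error of that network controls the KL error [Song et al., 2021; Benton et al., 2024].

How much does invertibility cost? Koehler et al. [2021] raise this question for depth and conditioning, and they single out KL divergence as the difficult metric. Lee et al. [2021] ask which distributions have well-conditioned coupling flows. We study the question against the strongest natural benchmark:

> Can every diffusion model be matched in likelihood by a normalizing flow on the same space, with polynomial size and polynomial conditioning?

Existing results do not decide this. Universality theorems give no polynomial size bound. The probability flow ODE is invertible, but score matching alone does not control its likelihood [Lu et al., 2022]. Chewi et al. [2025] turn scores into approximate log-densities, but their estimate need not be normalized.

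We answer the question positively, with the diffusion model measured by its ELBO. Our goal is motivated by the work of Su et al. [2026]. They treat stochastic inference as a chain with tractable transition likelihoods and transfer its guarantees to a deterministic sampler. Their bridge is that perturbations at scale $h$ change a density $p$ by only $O(h\|\nabla p\|_{L^1})$. A similar bound holds for the Gaussian transitions on a lattice. With dithering, it shows that the digits of a state below scale $h$ are irrelevant to the ELBO, so a deterministic sampler can use them to store its noise.

**Contributions.** We prove three results.

- **Likelihood Transfer.** A $K$-step sampler with networks of size $S$ compiles into four affine coupling layers of size $O(KS)+\mathrm{poly}$ and polynomial conditioning. At every point of a prescribed cube, the expected log-density is at least the ELBO minus $\delta$ (Theorem 4.1).
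- **Density Estimation from Scores.** $L^2$-accurate scores give a normalized density, with an exact sampler and evaluator, that inherits the KL guarantee of SDE inference (Theorem 4.2).
- **A Limit on Transfer.** Under a standard cryptographic assumption, efficiently evaluable densities cannot match the true likelihood of every sampler (Proposition 4.3).

**Related Works.** Table 1 lists the closest guarantees. Appendix A discusses them and credits the techniques we borrow.

**Organization.** Section 2 fixes the models, Section 3 describes the construction, and Section 4 states the results. Section 5 discusses limitations. All proofs are in Appendices C–E.

*Table 1: Routes to a tractable density. Here $\epsilon$ is the $L^2$ error of the score or velocity.*

| Route | Guarantee | Main restriction |
|---|---|---|
| Learned ODE [Huang et al., 2024; Su et al., 2026] | TV $O(\sqrt\epsilon)$ | Bounded network derivatives |
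| Learned ODE [Li et al., 2024] | TV $\tilde O(\sqrt d\,\epsilon+d\,\epsilon_{\rm Jacobian})$ | Accurate Jacobians |
| PAC density estimation [Chewi et al., 2025] | Log-density on most of the mass | Not normalized |
| Augmented flows [Huang et al., 2020] | Joint likelihood | Marginal density intractable |
| Couplings [Koehler et al., 2021] | Wasserstein | No polynomial size bound |
| Couplings [Lee et al., 2021] | Wasserstein | Log-concave data, padding |
| This paper | KL $\epsilon^2/2+\delta$ | Polynomial overhead |

## 2 Preliminaries

Throughout, $d\ge2$, $R\ge2$, and $C$ denotes an absolute constant. We write $\varphi_d$ for the standard Gaussian density and $\Phi$ for the one-dimensional Gaussian CDF.

**SDE Inference.** A $K$-step diffusion model has a prior $\pi=\mathcal N(0,\tau_{K+1}^2I)$ and, for $k=1,\dots,K$, forward and backward kernels
$$
f_k(\cdot\mid x)=\mathcal N(a_kx,\sigma_k^2I),\qquad b_k(\cdot\mid y)=\mathcal N(\mu_k(y),\tau_k^2I),\qquad \mu_k(y)=\alpha_ky+\lambda_ku_k(y).
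$$
The model has *scale* $R$ if $a_k\in[0,1]$, $|\alpha_k|\le R$, and all $\sigma_k,\tau_k,\lambda_k$ lie in $[1/R,R]$. The sampler draws $x_K\sim\pi$ and then $x_{k-1}\sim b_k(\cdot\mid x_k)$. Let $q_{\rm SDE}$ be the density of $x_0$.

Each network $u_k$ reads a truncated, saturated fixed-point representation of its input. It is computed by a Boolean circuit of size $S$, counting input and output wires. This covers any architecture run in finite precision. We assume nothing else about $u_k$.

**Evidence Lower Bound.** Run the forward chain from $x_0=x$ and set
$$
W=\pi(x_K)\prod_{k=1}^K\frac{b_k(x_{k-1}\mid x_k)}{f_k(x_k\mid x_{k-1})},\qquad \mathrm{ELBO}(x)=\mathbb E\log W. \tag{2.1}
$$
Then $\mathbb EW=q_{\rm SDE}(x)\le R^d$, so $\mathrm{ELBO}\le\log q_{\rm SDE}$. For a data density $p$, the gap $\Delta(p)=\mathbb E_p[\log p-\mathrm{ELBO}]$ is the KL divergence between the forward and backward path laws.

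**Affine Coupling Flows.** Split $x=(x^1,x^2)$ into blocks of dimensions $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. An affine coupling layer is
$$
(x^1,x^2)\mapsto\big(x^1,\;e^{s(x^1)}\odot x^2+t(x^1)\big),
$$
or the same map with the blocks exchanged. The *conditioners* $s,t$ are ReLU networks on directed acyclic graphs, and size counts their edges. A composition $F$ of layers defines the density $q_F(x)=\varphi_d(F(x))J_F(x)$, where $J_F$ is the product of all scale factors. Applying $F^{-1}$ to a standard Gaussian samples exactly from $q_F$.

## 3 Normalizing Flows via Frozen SDE Inference

We first round the chain to randomly shifted lattices of spacing $h$. This gives a state space $\mathcal X$ of size $N=\mathrm{poly}^d$ and positive probability tables $\tilde f_k,\tilde b_k,\tilde\pi$. Write $\tilde W$ for the weight in (2.1) formed from these tables.

### 3.1 Inference Steps as Bijections

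Order $\mathcal X$ lexicographically. For a positive probability vector $\nu$, define
$$
\mathrm{push}_\nu(n,\omega)=\sum_{n'<n}\nu(n')+\nu(n)\,\omega .
$$
This is a bijection from $\mathcal X\times[0,1)$ to $[0,1)$. Call its inverse $\mathrm{pop}_\nu$. Given a constant $c_k$, define $\Psi_k(n,\omega)=(n',\omega'')$ by
$$
(n',\omega')=\mathrm{pop}_{\tilde f_k(\cdot\mid n)}(\omega+c_k \bmod 1),\qquad \omega''=\mathrm{push}_{\tilde b_k(\cdot\mid n')}(n,\omega'). \tag{3.1}
$$
Undoing these operations in reverse order shows that $\Psi_k$ is a bijection of $\mathcal X\times[0,1)$. Hence
$$
\Psi=\mathrm{push}_{\tilde\pi}\circ\Psi_K\circ\dots\circ\Psi_1 \tag{3.2}
$$
is a bijection onto $[0,1)$. It is piecewise affine in $\omega$, and its slope is the weight $\tilde W$ of the visited path.

We draw the $c_k$ once and freeze them. Over this draw, the path from any fixed input follows the forward chain. The expected log-slope of $\Psi$ is therefore the ELBO of the lattice model.

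### 3.2 Removing the Auxiliary Variable

We read $n$ from the leading digits of $x$ and $\omega$ from the next $m$ bits. Drawing fresh noise for all $K$ steps would consume about $Kd$ bits or more, and separating that many digits would require exponential conditioning.

The bijections avoid this cost. Each $\Psi_k$ has at most $N^2$ breakpoints, and under composition of bijections these counts *add*. Thus $\Psi$ has at most $KN^2$ breakpoints, although there are $N^K$ possible paths from each state. About $\log(KN^2)$ bits suffice, which is logarithmically many per coordinate.

### 3.3 Realization by Coupling Layers

Each small cube of inputs now owns a subinterval of $[0,1)$. We convert that interval into boxes of nearly the same total Gaussian mass. Four coupling layers then move slices of the cube onto these boxes. All side lengths are inverse-polynomial, which keeps the conditioning polynomial.

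## 4 Theoretical Analysis

### 4.1 SDE-to-Flow Likelihood Transfer

**Theorem 4.1 (Likelihood Transfer).** Take any $K$-step diffusion model of scale $R$ with networks of size $S$. Let $\delta\in(0,1)$ and $\Lambda=(dKR/\delta)^C$. An explicit randomized construction gives a flow $F$ on $\mathbb R^d$, made of four affine coupling layers, with the following properties.

1. For every $x\in[-R,R]^d$, we have $\mathbb E_F\log q_F(x)\ge\mathrm{ELBO}(x)-\delta$.
2. The total size of the conditioners is at most $CKS+\Lambda$.
3. For every $r$, both $F$ and $F^{-1}$ are $\Lambda(1+r)^2$-Lipschitz on the ball of radius $r$ about the origin. Also, $|\log q_F(x)|\le\Lambda(1+\|x\|^2)$ on $\mathbb R^d$.

Properties 2 and 3 hold for every outcome of the construction.

*Proof.* Appendix C gives the argument. ∎

The theorem applies to inaccurate models as well as accurate ones. The conditioning is stated on balls because an affine coupling with nonconstant scale is never globally Lipschitz.

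### 4.2 From Score Estimation to Density Estimation

Let $Z\in[-R_0,R_0]^d$ be any random vector, and let $0<\sigma\le1\le R_0$. Write $p_t$ for the density of $Z+\mathcal N(0,tI)$. The target is $p=p_{\sigma^2}$. For $\delta\in(0,1)$, set
$$
T=\frac{2dR_0^2}{\delta},\qquad \kappa=\frac{\delta}{8d\,(1+\log(T/\sigma^2))},\qquad t_k=\sigma^2(1+\kappa)^k .
$$
Let $K=\tilde O(d/\delta)$ be the first index with $t_K\ge T$. We measure score estimates $u_k$ by a Riemann sum for the integrated error,
$$
\epsilon^2=\sum_{k=1}^K\kappa t_k\,\mathbb E_{p_{t_k}}\|u_k-\nabla\log p_{t_k}\|^2 .
$$

**Theorem 4.2 (Scores Give a Normalized Density).** Score estimates of size $S$ compile into a random four-layer affine coupling flow with
$$
\mathbb E_F\,\mathrm{KL}(p\,\|\,q_F)\le\frac{\epsilon^2}{2}+\delta .
$$
Properties 2 and 3 of Theorem 4.1 hold with $\Lambda=(dR_0/(\sigma\delta))^C$.

*Proof.* Appendix D derives this from Theorem 4.1. ∎

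**Remark 4.1 (Implications).** Any efficient score learner for such targets gives both a generator and an evaluator in the sense of Kearns et al. [1994], for one and the same density. By Pinsker's inequality, the expected TV error is at most $\epsilon/2+\sqrt{\delta/2}$.

Moreover, $\Lambda$ does not depend on $S$, and step functions are dense in $L^2$. So every target above is within any KL error $\delta$ of a polynomially conditioned flow. For comparison, the Lipschitz bound for the exact heat-flow transport is exponential in the squared diameter of the support [Mikulincer and Shenfeld, 2023].

### 4.3 The ELBO Cannot Be Replaced by the Likelihood

**Proposition 4.3 (Limit of Transfer).** Assume there are polynomial-size pseudorandom generators $\{0,1\}^{d/2}\to\{0,1\}^d$, for even $d$, that are secure against polynomial-size circuits. Then there are one-step models of scale $d$ and polynomial size with the following property. If polynomial-size circuits approximate $\log q_d$ within $1/2$ on $[-1,2)^d$, where each $q_d$ is a density, then
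$$
\mathrm{KL}(q_{\rm SDE}\,\|\,q_d)\ge0.3\,d-6\qquad\text{for all large even }d .
$$

*Proof.* The argument is in Appendix E. ∎

## 5 Discussion and Conclusion

Whatever likelihood a diffusion model certifies through its ELBO, a coupling flow attains with polynomial overhead. Invertibility, triangular Jacobians and the absence of extra dimensions therefore impose no superpolynomial cost relative to this benchmark.

The result concerns representation and reduction. We have not optimized the exponent $C$. The conditioners are deep because they run the inference chain internally, and the density is rough at fine scales. We make no claim that gradient descent finds these flows. Some growth of the Lipschitz constant is unavoidable for separated modes [Salmona et al., 2022], and its optimal rate remains open.

## LLM Usage Disclosure

A language model produced this paper, including its proofs.

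# Appendix

## A Related Works

**Expressivity of Flows.** Teshima et al. [2020] and Koehler et al. [2021] prove universality in weak metrics. Draxler et al. [2024] obtain well-conditioned layers under a criterion related to KL divergence. Lee et al. [2021] obtain much better conditioning than ours, but for log-concave targets with padding. Iske and Schönlieb [2026] study bi-Lipschitz flows through the probability flow ODE. We know of no earlier polynomial-size simulation of an arbitrary diffusion model. The device of writing one block's lattice cell into the other block, used in Lemma C.6, comes from Koehler et al.

**Deterministic Inference and Density Estimation.** The bounds of Huang et al. [2024], Li et al. [2024] and Su et al. [2026] concern the learned ODE and need control of derivatives. We avoid that need by building a different deterministic map. Lemma C.2 is a lattice form of the smoothing estimate used by Su et al. Chewi et al. [2025] reduce density estimation to score estimation in a PAC sense. For our class of targets, Theorem 4.2 adds normalization, exact sampling and a KL bound.

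**Reversible Simulation.** The pop and push operations come from bits-back coding [Hinton and van Camp, 1993; Townsend et al., 2019], and we interleave them as in Bit-Swap [Kingma et al., 2019]. Murray and Elliott [2012] and Neal [2012] make Markov transitions bijective with a uniform auxiliary variable and shifts modulo one. Xu et al. [2023] use related maps for variational inference on an augmented space. Random lattice shifts are classical dithering. Our contribution is to fit the auxiliary variable into logarithmically many digits per data coordinate, and to realize the result as a continuous, polynomially conditioned coupling flow.

## B Algorithms

The parameters $m,\eta,\theta$ are fixed in Appendix C. A *word* is a pair $v=(n,w)$ with $n\in\mathcal X$ and $w\in\{0,\dots,2^m-1\}$.

**Algorithm 1 (Interval of a Word).** The inputs are a word $v=(n,w)$ and frozen constants $c_0,\dots,c_K$.

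1. Set $w'=w+c_0\bmod 2^m$ and $J_v=\{n\}\times[w'2^{-m},(w'+1)2^{-m})$.
2. Apply $\Psi_1,\dots,\Psi_K$ to the left endpoint of $J_v$. Let $\tilde W$ be the weight of its path.
3. Call $(n,\omega)$ a *cut* of $\Psi_k$ if $\omega+c_k\bmod1$ equals $\mathrm{push}_{\tilde f_k(\cdot\mid n)}(n',0)$ for some $n'$. Propagate $J_v$ through the steps. Declare it *broken* as soon as the current interval has a cut of the next step in its interior.
4. If $J_v$ is unbroken and $\theta\le\tilde W\le1/\eta$, return $I_v=(1-\eta)\Psi(J_v)$.
5. Otherwise, split $[1-\eta,1)$ into $N2^m$ equal half-open intervals and return the one indexed by $v$.

## C Proof of Theorem 4.1

Appendix C.1 passes from the Gaussian chain to a finite chain, then to intervals, boxes and coupling layers. Appendix C.2 adds up the losses.

### C.1 Preliminaries

Let $\eta\le1/10$ be a power of two, chosen at the end. Here *polynomial* means at most $(dKR/\eta)^C$. Let $A$ be the least power of two with $A\ge4dKR/\eta$. Let $h$ be the largest power of two with $h\le\eta^2/(8d^2KAR^2)$. Put
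$$
N=(2A/h)^d,\qquad\theta=\eta/N,\qquad L=\log(1/\theta)+2,\qquad g(V)=\max\{0,\log(V/\theta)\}.
$$
Let $m$ be the least multiple of $d$ with $2^m\ge KN^2/\eta$, and let $\rho=h2^{-m/d}$. Then $A$, $1/h$ and $1/\rho$ are polynomial. All intervals and boxes below are half-open unless written otherwise.

**Lemma C.1 (Rare Events).** If $V\ge0$ and $\mathbb EV\le1$, then $\mathbb E[g(V)\mathbf 1_{\mathcal B}]\le L\sqrt{\Pr(\mathcal B)}$ for every event $\mathcal B$.

*Proof.* Markov's inequality gives $\Pr(\log V>t)\le e^{-t}$, so $\mathbb E(\log_+V)^2\le2$. Since $g(V)\le\log(1/\theta)+\log_+V$, we get $\|g(V)\|_{L^2}\le L$. Now apply Cauchy–Schwarz. ∎

The next lemma is where density regularity enters.

**Lemma C.2 (Gaussians on a Lattice).** Let $f$ be a one-dimensional Gaussian density with mean in $[-A,A]$ and standard deviation in $[1/R,R]$. For $\zeta\in[0,h)$, let $y_n=-A+\zeta+nh$, where $0\le n<2A/h$. There is a probability vector $\nu$ with
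$$
\nu(n)\ge e^{-2hR}\,hf(y_n)\quad(n\ge0),\qquad \nu(n)\le hf(y_n)\quad(n\ge1).
$$
Its entries are multiples of $2^{-B}$ for a fixed polynomial $B$. A polynomial-size circuit computes it from polynomially many digits of the parameters.

*Proof.* We have $hf(y_n)\le\int_{y_n}^{y_n+h}(f+h|f'|)$. Hence
$$
\sum_nhf(y_n)\le1+h\|f'\|_{L^1}\le1+hR\le e^{hR}.
$$
Choose a multiple of $2^{-B}$ between $e^{-2hR}hf(y_n)$ and $e^{-hR}hf(y_n)$ for each $n$. These numbers sum to at most one, and we add the deficit to $\nu(0)$.

On $[-A,A]$, we have $f\ge e^{-2A^2R^2}/(3R)$, and $\log f$ has polynomially bounded derivatives in its argument and parameters. Polynomial precision therefore suffices. ∎

Let $\mathcal X=\{0,\dots,2A/h-1\}^d$. Set $\zeta_0=0$, and draw $\zeta_1,\dots,\zeta_K$ independently and uniformly from $[0,h)^d$. At level $k$, the state $n_k$ represents the point $y_k=-A\mathbf 1+\zeta_k+hn_k$. Clip each $\mu_k$ coordinatewise to $[-A,A]$. Applying Lemma C.2 in each coordinate gives product tables $\tilde f_k,\tilde b_k,\tilde\pi$.

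**Lemma C.3 (Dithering Preserves the ELBO).** Let $x\in[-R,R]^d$, and let $n_0$ satisfy $\|y_0-x\|_\infty\le h$. Run the lattice forward chain from $n_0$. Averaging over the shifts and the chain,
$$
\log\theta+\mathbb E\,g(\tilde W)\ge d\log h+\mathrm{ELBO}(x)-3L\sqrt\eta .
$$

*Proof.* The map $(\zeta_k,n_k)\mapsto y_k$ is a bijection onto $[-A,A)^d$, and it is a translation for each $n_k$. So $(y_1,\dots,y_K)$ has density $\prod_kh^{-d}\tilde f_k(n_k\mid n_{k-1})$, and $\tilde W$ is a function of this path.

Let $\mathcal G$ be the set of paths with all coordinates in $[-A+1,A-1]$. On $\mathcal G$, no lattice index is zero, so both bounds of Lemma C.2 apply. Replacing $y_0$ by $x$ changes each of $\log f_1$ and the clipped $\log b_1$ by at most $2dAR^2h$. Clipping a mean can only increase the density at points of the cube. Finally,
$$
2hRd(K+1)+4dAR^2h\le\eta .
$$
It follows that, on $\mathcal G$, the path density is at least $e^{-\eta}$ times that of the Gaussian forward chain from $x$. It also follows that $\tilde W\ge e^{-\eta}h^dW$ on $\mathcal G$.

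Each coordinate of the Gaussian chain has mean at most $R$ in absolute value and variance at most $KR^2$. Chebyshev's inequality and a union bound give $\Pr(\mathcal G^c)\le4dK^2R^2/A^2\le\eta$. Since $\mathbb E[h^dW]\le(hR)^d\le1$, Lemma C.1 yields
$$
\mathbb E\,g(\tilde W)\ge(1-\eta)\,\mathbb E[g(h^dW)\mathbf 1_{\mathcal G}]-\eta\ge\mathbb E\,g(h^dW)-3L\sqrt\eta .
$$
To finish, use $\log\theta+g(V)\ge\log V$. ∎

Now fix the tables. Independently, draw $c_0$ uniformly from $\{0,\dots,2^m-1\}$ and $c_1,\dots,c_K$ uniformly from the multiples of $2^{-dB}$ in $[0,1)$.

**Lemma C.4 (Short Words Suffice).** The intervals $I_v$ of Algorithm 1 are disjoint and satisfy the following.

(a) $\theta2^{-m}/2\le|I_v|\le h^d$.

(b) For every $v=(n,w)$, with $\tilde W$ the weight of the lattice forward chain from $n$,
$$
\mathbb E\log(2^m|I_v|)\ge\log\theta+\mathbb E\,g(\tilde W)-3L\sqrt\eta .
$$

(c) *Encoding* $v\mapsto I_v$ and *decoding* $t\in I_v\mapsto v$, for $t$ with polynomially many bits, have circuits of size $O(KS)$ plus a polynomial.

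*Proof.* An interval with no interior cut is mapped by $\Psi_k$ affinely onto an interval over a single state. So an unbroken $J_v$ is mapped by $\Psi$ onto an interval of length $\tilde W2^{-m}$. The $J_v$ are disjoint and $\Psi$ is injective, so the $I_v$ are disjoint.

(a) Each length is either $\theta2^{-m}$, or $(1-\eta)\tilde W2^{-m}$ with $\theta\le\tilde W\le1/\eta$. Also, $2^{-m}/\eta\le1/N\le h^d$.

(b) Follow the left endpoint of $J_v$. Before step $k$, its position depends only on $c_0,\dots,c_{k-1}$. After adding $c_k$, it lies in each cell of the $2^{-dB}$ grid with equal probability. The intervals used by $\mathrm{pop}$ are unions of such cells. Hence its path is exactly the lattice forward chain.

The expectation $\mathbb E\tilde W$ is the probability that the lattice backward chain ends at $n$. So $\mathbb E\tilde W\le1$ and $\Pr(\tilde W>1/\eta)\le\eta$.

Each $\Psi_k$ has $N^2$ cuts. Each cut has one preimage under the bijection $\Psi_{k-1}\circ\dots\circ\Psi_1$. A broken $J_v$ contains one of these at most $KN^2$ points, which do not depend on $c_0$. Averaging over $c_0$ gives
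$$
\Pr(J_v\text{ is broken})\le KN^22^{-m}\le\eta .
$$
Let $\mathcal B$ be the event that $J_v$ is broken or $\tilde W>1/\eta$. In every case,
$$
\log(2^m|I_v|)\ge\log(1-\eta)+\log\theta+g(\tilde W)\mathbf 1_{\mathcal B^c}.
$$
By Lemma C.1, the expected loss is at most $2\eta+L\sqrt{2\eta}\le3L\sqrt\eta$.

(c) For product tables, push and pop proceed one coordinate at a time. The $K$ steps use exact rational arithmetic on polynomially many bits and evaluate each $u_k$ once. The high digits of its input come from $n_k$, and the low digits are hard-wired from $\zeta_k$.

To decode $t<1-\eta$, compute $\Psi^{-1}(t/(1-\eta))$ and find the $J_v$ containing it. For $t\ge1-\eta$, a division identifies $v$. ∎

Tile $[-A,A)^d$ by cubes of side $h$, indexed by $n\in\mathcal X$. Split each into $2^m$ cubes of side $\rho$, indexed by $w$. Words now label the small cubes.

Given a finite set of real *knots*, the *position* of a vector lists the interval between knots that contains each coordinate.

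**Lemma C.5 (From Intervals to Boxes).** There are boxes $C_j$ that partition $[-A,A)^d$ and refine the small cubes, and disjoint boxes $D_j\subset[-A,A]^d$, with the following properties. Let $T_j:C_j\to D_j$ be the coordinatewise increasing affine bijection.

(a) If $x\in C_j$ lies in the small cube $v$, then $\varphi_d(T_jx)\det T_j\ge e^{-7\eta}\,2^m|I_v|\,h^{-d}$.

(b) The endpoints of the $C_j$ and $D_j$ lie in fixed knot sets $\mathcal E$ and $\mathcal E'$, respectively. Both lie in $[-A,A]$ and have at most $Q$ points, with gaps at least $1/Q$, for a polynomial $Q$.

(c) The first-block factor $C_j^1$ is a cell of a fixed product grid. So is the second-block factor $D_j^2$.

(d) A circuit of size $O(KS)$ plus a polynomial computes the knot indices of $(C_j,D_j)$ from the position of any point of $C_j$. Another does so from the position of any point of $D_j$.

*Proof.* For each word $v$, choose $\ell$ with $\eta|I_v|/2<2^{-\ell}\le\eta|I_v|$. Let $M$ count the dyadic intervals of length $2^{-\ell}$ inside $I_v$. Then
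$$
M<2/\eta,\qquad M2^{-\ell}\ge(1-2\eta)|I_v| .
$$
Cut the cube $v$ into $M$ equal slabs along its last coordinate. These slabs are the $C_j$. Pair them in order with the $M$ dyadic intervals.

A dyadic interval is a string of $\ell$ bits, and $\ell\ge d\log_2(1/h)$ by Lemma C.4(a). Deal the first $d\log_2(1/h)$ bits cyclically to all $d$ coordinates. Deal the rest cyclically to the first block. This gives a dyadic box in $[0,1)^d$ with volume $2^{-\ell}$ and sides at most $h$. Disjoint dyadic intervals differ in a common bit position, so their boxes are disjoint.

Let $D_j$ be the coordinatewise image of this box under
$$
\psi(t)=\Phi^{-1}\big(\eta/d+(1-2\eta/d)\,t\big).
$$
Chebyshev's inequality gives $|\psi|\le\sqrt{d/\eta}\le A$. Concavity of $\varphi_1\circ\Phi^{-1}$ gives $\varphi_1(\Phi^{-1}(u))\ge\min(u,1-u)/2$. Hence $1\le\psi'\le2d/\eta$.

(a) The Gaussian mass of $D_j$ is $(1-2\eta/d)^d2^{-\ell}\ge(1-2\eta)2^{-\ell}$. On $D_j$, the function $\log\varphi_d$ varies by at most $dA\cdot2dh/\eta\le\eta$. Since $C_j$ has volume $\rho^d/M$,
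$$
\varphi_d(T_jx)\det T_j\ge e^{-\eta}(1-2\eta)\,2^{-\ell}M\rho^{-d}\ge e^{-7\eta}|I_v|\rho^{-d}.
$$
Now substitute $\rho^d=h^d2^{-m}$.

(b) By Lemma C.4(a), $2^\ell\le4\cdot2^mN/\eta^2$. So each coordinate receives at most
$$
\ell_*=\big\lceil d_1^{-1}\log_2(4\cdot2^mN/\eta^2)\big\rceil
$$
bits, and $2^{\ell_*}$ is polynomial. Take $\mathcal E'=\psi(2^{-\ell_*}\mathbb Z\cap[0,1])$. Take $\mathcal E$ to be all multiples of $\rho/M'$ in $[-A,A]$, over integers $1\le M'\le2/\eta$. The gaps are at least $2^{-\ell_*}$ and $\rho\eta^2/4$, respectively.

(c) The two grids have knots $\rho\mathbb Z$ and $\psi(h\mathbb Z\cap[0,1])$.

(d) The position of a point of $C_j$ gives $v$. One encoding gives $I_v$, hence $\ell$, $M$ and the slab.

The position of a point $z\in D_j$ gives $\ell_*$ bits of each $\psi^{-1}(z_i)$. Undoing the dealing, and padding with zeros, gives a number $t$ in the dyadic interval of $D_j$. Decoding gives $v$, and one encoding gives the rest. ∎

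**Lemma C.6 (Four Layers Move the Boxes).** Let $\xi\in[0,h)$ and $\beta\in(0,1)$. There is a four-layer affine coupling flow $F$, of size $O(KS)$ plus a polynomial, with the following properties.

(a) Suppose $x'=x+\xi\mathbf 1\in C_j$. Suppose the coordinates of $x'$ are at distance at least $2\beta$ from $\mathcal E$, and those of $T_jx'$ are at distance at least $2\beta$ from $\mathcal E'$. Then $F(x)=T_jx'$ and $J_F(x)=\det T_j$.

(b) For all $x$, $|\log q_F(x)|\le\Lambda_0(1+\|x\|^2)$, where $\Lambda_0$ is polynomial and independent of $\beta$.

(c) On the ball of radius $r$, both $F$ and $F^{-1}$ are $\Lambda_0\beta^{-4}(1+r)^2$-Lipschitz.

*Proof.* **The layers.** Write $z=T_jx'$. Let $P\in4A\{0,\dots,Q^2-1\}^{d_2}$ record the knot indices of the lower corner of $C_j^1$, with at most two indices per coordinate. This is possible because $d_1\le2d_2$. Let $P'\in4A\{0,\dots,Q^2-1\}^{d_1}$ likewise record the lower corner of $D_j^2$. The four layers perform
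$$
(x^1,x^2)\mapsto(x^1,\,x^2+P)\mapsto(z^1+P',\,x^2+P)\mapsto(z^1+P',\,z^2)\mapsto(z^1,z^2).
$$
Each step is coordinatewise affine in the block it changes. We check that the other block determines its coefficients.

By Lemma C.5(c), the position of $x^1+\xi\mathbf 1$ determines $P$, and the position of $z^2$ determines $P'$. This handles the first and last layers.

For the second layer, use the knots $\mathcal E+4A\{0,\dots,Q^2-1\}$. The position of $x^2+P+\xi\mathbf 1$ reveals both $P$ and the position of $x^2+\xi\mathbf 1$ relative to $\mathcal E$. Together they give the position of a point of $C_j$, so Lemma C.5(d) recovers both boxes. For the third layer, $z^1+P'$ gives the position of a point of $D_j$ in the same way.

Each scalar coefficient depends on at most four knots and one coordinate of $P$ or $P'$. It therefore comes from a table of polynomial size. The log-scales in the table have magnitude at most $\log(2AQ)$, and all entries are bounded by a polynomial $\Gamma$.

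**The conditioners.** Let $y$ be a conditioner's input, including the shift by $\xi$ where needed. Let $\mathrm{dist}(y)$ be the least distance from a coordinate of $y$ to a knot. For each coordinate $i$ and knot $e$, compute
$$
\mathrm{clip}\big((y_i-e)/\beta+1/2;\,0,1\big).
$$
When $\mathrm{dist}(y)\ge\beta/2$, these values are bits that specify the position of $y$. ReLU units simulate Boolean gates exactly on bits. So the network can run the circuit and select a table entry $o$ for each output. On positions that do not arise above, we let it select an arbitrary entry of the same table.

The conditioner returns
$$
\mathrm{clip}\big(o;\,-\Gamma\chi(y),\,\Gamma\chi(y)\big),\qquad\chi(y)=\mathrm{clip}\big(\mathrm{dist}(y)/\beta-1;\,0,1\big).
$$
This is a ReLU network of the claimed size. It equals $o$ when $\mathrm{dist}(y)\ge2\beta$, which proves (a).

The output vanishes when $\mathrm{dist}(y)\le\beta$. On the rest of each knot cell, $o$ is constant. Each output is therefore globally $(\Gamma/\beta)$-Lipschitz, whatever the circuit computes. Its magnitude never exceeds that of a table entry.

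**Global bounds.** All scales lie in $[1/(2AQ),2AQ]$, and all translations are bounded by $\Gamma$. So every layer and its inverse multiply $1+\|x\|$ by at most a polynomial that is independent of $\beta$. Also, $|\log J_F|\le d\log(2AQ)$. This proves (b).

The outer layers have scale one, so they and their inverses are $(\mathrm{poly}/\beta)$-Lipschitz. The two inner layers and their inverses are $(\mathrm{poly}/\beta)(1+r)$-Lipschitz on the ball of radius $r$. Composing these bounds proves (c). ∎

### C.2 Main Proof of Theorem 4.1

*Proof.* Draw the shifts $\zeta_k$, the constants $c_k$, and $\xi\sim\mathrm{Unif}[0,h)$ independently. Let $F$ be the flow of Lemma C.6, with $\beta$ chosen below.

Fix $x\in[-R,R]^d$. Let $x'=x+\xi\mathbf 1$ lie in $C_j$, and define the ideal log-density
$$
U=\log\big(\varphi_d(T_jx')\det T_j\big).
$$

**The ideal value.** Condition on $\xi$. This fixes the word $v=(n_0,w)$ of $x'$, and $\|y_0-x\|_\infty\le h$. Applying Lemmas C.5(a), C.4(b) and C.3 in turn gives
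$$
\mathbb EU\ge\mathbb E\log(2^m|I_v|)-d\log h-7\eta\ge\mathrm{ELBO}(x)-6L\sqrt\eta-7\eta .
$$

**The exceptional set.** Now condition on everything except $\xi$. As $\xi$ runs through $[0,h)$, the coordinates of $x'$ cross at most $dQ$ knots in total. So $[0,h)$ splits into at most $2dQ$ intervals on which $j$ is constant.

On each interval, the $2d$ coordinates of $x'$ and $T_jx'$ are affine in $\xi$ with slope at least $1/(2AQ)$. Each coordinate is within $2\beta$ of a knot on a set of length at most $8AQ^2\beta$. The hypothesis of Lemma C.6(a) thus fails with probability at most $32d^2AQ^3\beta/h$.

When the hypothesis holds, $\log q_F(x)=U$. In all cases, $|U|\le d\,(A^2+\log(2AQ))$. Together with Lemma C.6(b), this gives $|\log q_F(x)-U|\le\Lambda_1$ for a polynomial $\Lambda_1$ independent of $\beta$ and $x$. Choose
$$
\beta=\frac{h\eta}{32d^2AQ^3\Lambda_1}.
$$
Then $1/\beta$ is polynomial, the exceptional set costs at most $\eta$, and
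$$
\mathbb E\log q_F(x)\ge\mathrm{ELBO}(x)-10L\sqrt\eta .
$$

**The choice of $\eta$.** We have $L\le Cd\log(dKR/\eta)$, so $L\sqrt\eta\le C(dKR)^{5/4}\eta^{1/4}$. Let $\eta$ be the largest power of two below $c\,(\delta/(dKR))^5$, for a small absolute constant $c$. Then $10L\sqrt\eta\le\delta$, which proves Property 1. Every polynomial above is now at most $(dKR/\delta)^C$, so Lemma C.6 gives Properties 2 and 3. ∎

**Remark C.1 (Explicitness).** The circuits can be written down in polynomial time from the model and polynomially many random bits. The remaining weights are explicit expressions in $\xi$, logarithms and $\Phi^{-1}$.

## D Proof of Theorem 4.2

We bound $\Delta(p)$ and then apply Theorem 4.1. The first step is a standard computation [Kingma et al., 2021; Reeves and Pfister, 2025], which we include to fix the constants. It uses the I-MMSE identity [Guo et al., 2005]: if $\mathbb E\|Z\|^2<\infty$ and $Y_\gamma=Z+\mathcal N(0,I/\gamma)$, then
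$$
\frac{d}{d\gamma}I(Z;Y_\gamma)=\frac12\,\mathbb E\|Z-\mathbb E[Z\mid Y_\gamma]\|^2 ,
$$
and the right side is nonincreasing in $\gamma$.

*Proof.* **The model.** Take $a_k=\alpha_k=1$ and
$$
\sigma_k^2=\lambda_k=t_k-t_{k-1},\qquad\tau_k^2=\frac{t_{k-1}(t_k-t_{k-1})}{t_k},\qquad\pi=\mathcal N(0,t_KI).
$$
Under the forward chain from $p$, we have $x_k\sim p_{t_k}$. Put $\gamma_k=1/t_k$ and $e_k=\mathbb E\|Z-\mathbb E[Z\mid x_k]\|^2$. Then $\gamma_{k-1}-\gamma_k=\kappa\gamma_k$ and $\gamma_ke_k\le d$.

**The ELBO gap.** By the chain rule,
$$
\Delta(p)=\mathrm{KL}(p_{t_K}\|\pi)+\sum_{k=1}^K\Big[\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_{k-1}\mid x_k,Z)\,\big\|\,b_k(\cdot\mid x_k)\big)-I(Z;x_{k-1}\mid x_k)\Big].
$$
Convexity bounds the first term by $dR_0^2/(2t_K)\le\delta/4$.

The conditional law in the sum is Gaussian, with mean $Z+(t_{k-1}/t_k)(x_k-Z)$ and covariance $\tau_k^2I$. By Tweedie's formula, $\mathbb E[Z\mid x_k]=x_k+t_k\nabla\log p_{t_k}(x_k)$. So the expected divergence equals
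$$
\frac{\kappa\gamma_k}{2}\,\mathbb E\|Z-x_k-t_ku_k(x_k)\|^2=\frac{\kappa\gamma_ke_k}{2}+\frac{\kappa t_k}{2}\,\mathbb E\|u_k-\nabla\log p_{t_k}\|^2 .
$$
The I-MMSE identity gives
$$
I(Z;x_{k-1}\mid x_k)=I(Z;x_{k-1})-I(Z;x_k)\ge\kappa\gamma_ke_{k-1}/2 .
$$
Summation by parts gives
$$
\sum_{k=1}^K\gamma_k(e_k-e_{k-1})\le\gamma_Ke_K+\sum_{k=1}^{K-1}(\gamma_k-\gamma_{k+1})e_k\le d(1+\kappa K).
$$
Since $\kappa K\le2\log(T/\sigma^2)+1$, we have $\kappa d(1+\kappa K)/2\le\delta/8$. Therefore $\Delta(p)\le\epsilon^2/2+3\delta/8$.

**The transfer.** Take $R=(dR_0/(\sigma\delta))^{C'}$ for a large absolute constant $C'$. Then the model has scale $R$, and $R\ge2R_0$. Apply Theorem 4.1 with tolerance $\delta/4$. Outside the cube, use Property 3 and $\mathrm{ELBO}\le d\log R$. This gives
$$
\mathbb E_F\,\mathrm{KL}(p\|q_F)\le\Delta(p)+\frac\delta4+\mathbb E_p\Big[\big(d\log R+\Lambda(1+\|x\|^2)\big)\mathbf 1\{\|x\|_\infty>R\}\Big].
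$$
The event in the last term has probability at most $2de^{-R^2/8}$. The other factor has $L^2(p)$ norm at most $R^C$. By Cauchy–Schwarz, the last term is at most $\delta/4$ once $C'$ is large enough. The total is at most $\epsilon^2/2+\delta$. ∎

## E Proof of Proposition 4.3

We adapt the classical argument that pseudorandom sources are incompressible [see Trevisan et al., 2005].

*Proof.* Let $G$ be the generator. Take $K=1$, $\pi=\mathcal N(0,I)$ and $\tau_1=1/d$. Let $\mu_1(y)$ be $G$ applied to the sign bits of the first $d/2$ coordinates of $y$. The forward kernel plays no role.

Write $p=q_{\rm SDE}$ and $q=q_d$. Let $p'$ be the density of a uniform binary vector plus $\mathcal N(0,I/d^2)$ noise. It is an explicit product density. So a polynomial-size circuit approximates $\log(q/p')$ within $1$ on $[-1,2)^d$.

Let $\mathcal T$ be the part of this cube where the approximation is at least $4$. On $\mathcal T$ we have $q\ge e^3p'$, so $p'(\mathcal T)\le e^{-3}$. Then $p(\mathcal T)\le e^{-3}+o(1)$. Otherwise, hard-wiring the digits of the best noise vector would give a circuit that distinguishes $G$ from uniform.

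Let $\mathcal U$ consist of the points of $[-1,2)^d\setminus\mathcal T$ whose nearest binary vector lies in the range of $G$. For large $d$, we have $p(\mathcal U)\ge0.9$. Rounding a sample from $p'$ gives a uniform binary vector, so $p'(\mathcal U)\le2^{-d/2}$. On $\mathcal U$ we have $q\le e^5p'$. Data processing now gives
$$
\mathrm{KL}(p\|q)\ge p(\mathcal U)\log\frac1{q(\mathcal U)}-\log2\ge0.9\Big(\frac d2\log2-5\Big)-\log2\ge0.3\,d-6 .\qquad∎
$$
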